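# The exact discount threshold for almost everywhere differentiability in Lipschitz dynamic programming with a smooth frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic dynamic programs with discount factor $\beta$, a bounded Lipschitz return and a $K$-Lipschitz constraint, without concavity or interiority. With one endogenous state variable, the feasible sets are nondegenerate intervals with $C^s$ endpoints, $s>1$, and we put $\sigma=s$. With several, they are given by one regular $C^s$ inequality, and $\sigma=\min\{s,2\}$. We prove that all such problems have a value function differentiable at almost every interior endogenous state if and only if $\beta^\sigma K\le1$. Beyond this threshold, differentiability can fail on all but an arbitrarily small fraction of the endogenous states, under the standing assumptions of Maroto and Moran. If optimal plans become uniformly interior at a random date with tail $O(q^k)$, the same results hold with $\beta q$ in place of $\beta$. We also find the worst-case exponent of approximation in mean by step functions on cubic grids.

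**Keywords:** Dynamic programming; nonconcavities; binding constraints; bounded variation; Weierstrass function.

## 1 Introduction

This paper determines how far one consequence of the Lipschitz theory of dynamic programming, the existence of marginal values at almost every state, extends beyond eventually interior optimal plans.

The derivative of the value function $V$ is the shadow price of the stocks that a planner manages. In concave problems it exists under mild conditions, even when constraints bind (Stokey et al. [15], Rincón-Zapatero and Santos [14]). In nonconcave problems $V$ may have kinks. The usual remedy is to prove that $V$ is locally Lipschitz, and hence differentiable almost everywhere.

Maroto and Moran [10] do this for always interior optimal plans. In [11, Theorem 8] they treat the states from which all optimal plans become interior after a fixed number of periods, whatever the shocks. They deduce the rate $O(\delta)$ for a discretization of mesh $\delta$ [11, Theorem 9]. Their theorems leave open what happens if a constraint may bind forever, even with probability zero.

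Later envelope theorems also work through Lipschitz continuity (Morand et al. [12]). Mordukhovich and Sagara [13] and Hosoya [8] obtain it by assuming that optimal choices remain feasible at nearby states. Without such a hypothesis, the standard sufficient condition is $\beta K<1$, where $K$ is the Lipschitz constant of the constraint (see Hinderer [7]). For $\beta K>1$ the known estimate is Hölder continuity with exponent $\log(1/\beta)/\log K$, which is sharp (see [1, 2, 5, 16]). The value of a fixed policy can be a nowhere differentiable function of Weierstrass type (Yamaguti and Hata [17], Harder and Peitz [5]).

We show that maximizing over sets with a smooth frontier multiplies the Hölder exponent, in an averaged sense, by a factor $\sigma$, and we find this factor exactly (Section 3). The resulting thresholds, for $n$ endogenous state variables and $s>1$, are as follows.

| Feasible sets | $V$ is differentiable a.e. if | This can fail whenever |
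|---|---|---|
| Intervals with $C^s$ endpoints, $n=1$ | $\beta^sK\le1$ | $\beta^sK>1$ |
| One regular $C^s$ inequality, $n\ge2$ | $\beta^{\min\{s,2\}}K\le1$ | $\beta^{\min\{s,2\}}K>1$ |
| Two regular $C^\infty$ inequalities, $n\ge2$ | $\beta K<1$ | $\beta K>1$ |

With one stock, enough smoothness therefore compensates for any discount factor. With two stocks the gain stops at the second derivative, even for real analytic data (Section 5).

Our stochastic counterexamples satisfy Assumptions I–VI of [11]. In them, all optimal plans from every state almost surely become interior and stay so. Thus "for all shocks" in the definition of eventual interiority cannot be relaxed to "with probability one", even if Lipschitz continuity is weakened to almost everywhere differentiability. The rate $O(\delta)$ on cubic grids is then lost as well, even in mean (Section 4).

Several tools are borrowed. Lemma 1 adds a stopping time to the Hölder estimate just cited. Lemma 3 uses the idea behind the differentiability of monotone functions of several variables (Chabrillac and Crouzeix [3]). The bound on critical values in Lemma 4 is of the kind proved by Laczkovich and Preiss [9]. The reading of Weierstrass's function as a discounted sum along orbits is that of [17]. To our knowledge, the thresholds in the first two rows and the constructions that show their sharpness are new.

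## 2 Preliminaries

### 2.1 *The optimization problem*

The endogenous state $x$ ranges over $X\subset\mathbb R^n$. The shock $z$ ranges over $Z\subset\mathbb R^m$ and follows a Markov process with transition function $Q$. At date $k$ the planner observes $(x_k,z_k)$, chooses $x_{k+1}\in\Gamma(x_k,z_k)\subset X$ and receives $R(x_k,x_{k+1},z_k)$. Returns are discounted by $\beta\in(0,1)$. Under Assumptions I–IV below, the value function is the unique bounded continuous solution of

$$V(x,z)=\max_{y\in\Gamma(x,z)}\Big\{R(x,y,z)+\beta\int V(y,z')\,Q(z,dz')\Big\}.\tag{1}$$

We write $G(x,z)$ for the set of maximizers. An optimal plan is one with $x_{k+1}\in G(x_k,z_k)$ almost surely. Such plans exist [15, Chapter 9].

The letters $C,c$ denote positive constants that may change from line to line. We write $B(x,\delta)$ for the closed ball and $\operatorname{osc}(v;x,\delta)$ for the oscillation $\sup v-\inf v$ on it. If $k$ is the largest integer strictly below $s$, then $C^s$ consists of the $C^k$ functions whose derivatives of order $k$ are Hölder with exponent $s-k$. In particular, $s=2$ means a Lipschitz gradient.

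### 2.2 *Assumptions*

The first six assumptions are those of [11].

**Assumption I:** *$X$ and $Z$ are closed.*

**Assumption II:** *$R$ is bounded and Lipschitz on the graph of $\Gamma$.*

**Assumption III:** *$\Gamma$ has nonempty compact values. For the Hausdorff metric, $\Gamma$ is $K$-Lipschitz and $\partial\Gamma$ is continuous.* We take $K>1$, without loss of generality.

**Assumption IV:** *The map $z\mapsto Q(z,\cdot)$ is Lipschitz for the bounded Lipschitz metric of [11], with a constant below $1/\beta$.*

**Assumption V:** *The set $O_0$ of those $x$ with $G(x,z)\subset\operatorname{int}\Gamma(x,z)$ for every $z$ is not empty.*

**Assumption VI:** *$Z$ is compact and convex.*

The next assumption describes a smooth frontier.

**Assumption F($s$), $s>1$:** *For each $z\in Z$, every point of $\operatorname{int}X$ is the center of a closed ball $B\subset X$ with the following property.*

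*If $n=1$, then $\Gamma(x,z)=[g(x),f(x)]$ on $B$, with $g<f$ and $g,f\in C^s(B)$.*

*If $n\ge2$, there is a function $\phi$ on $B\times\Gamma(B,z)$ such that the functions $\phi(\cdot,y)$ are uniformly bounded in $C^s(B)$, $\phi(x,y)\le0$ for $y\in\Gamma(x,z)$, and*

$$\operatorname{dist}(y,\Gamma(x,z))\le C\max\{\phi(x,y),0\}\quad\text{on }B\times\Gamma(B,z).\tag{2}$$

The error bound (2) is what we mean by a regular inequality. It holds, for instance, if $\Gamma(x,z)=\{y\in\mathbb R^n:\phi(x,y)\le0\}$ with $\phi\in C^s$ and $\nabla_y\phi\ne0$ on $\{\phi=0\}$. The gradient $\nabla_x\phi$ is allowed to vanish.

The last assumption is a probabilistic form of eventual interiority. Given $\rho>0$ and a plan, let $\tau$ be the first date $k$ at which

$$x_{k+1}\in\Gamma(x',z_k)\quad\text{for all }x'\in X\cap B(x_k,\rho).$$

We set $\tau=\infty$ if there is no such date.

**Assumption E($q$), $0<q\le1$:** *There are $\rho,C>0$ such that every initial state has an optimal plan with $\mathbb P(\tau\ge k)\le Cq^k$ for all $k$.*

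Assumption E(1) always holds, so $q=1$ is the case with no interiority hypothesis. We put

$$b=\beta q,\qquad \gamma=\frac{\log(1/b)}{\log K},\qquad \sigma=\begin{cases}s,&n=1,\\ \min\{s,2\},&n\ge2,\end{cases}\qquad \alpha=\min\{1,\sigma\gamma\}.$$

Then $\alpha=1$ if and only if $b^\sigma K\le1$.

We shall use two classical results.

- *Stepanov's theorem* [4, 3.1.9]. A function on an open subset of $\mathbb R^n$ is differentiable at almost every point $x$ at which $\operatorname{osc}(v;x,\delta)=O(\delta)$ as $\delta\to0$.
- *Hardy's theorem* [6]. For real $d>1$ and $0<\theta<1$, the function
$$W(a)=\sum_{k\ge0}d^{-k\theta}\cos(d^ka)\tag{3}$$
is $\theta$-Hölder on $\mathbb R$ and has a finite derivative at no point.

## 3 Almost everywhere regularity of the value function

Assumptions I–IV are in force in Lemmas 1 and 2. We begin with the uniform estimate.

**Lemma 1** *Let E($q$) hold. If $bK>1$, then $|V(x,z)-V(x',z)|\le C|x-x'|^\gamma$ for all $x,x',z$. If $bK<1$, this holds with exponent $1$.*

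**Proof.** Since $V$ is bounded, it suffices to consider distances $0<h\le\rho$. Fix $(x_0,z_0)$ and a plan as in E($q$). Let

$$\Delta_k=\sup\{V(x_k,z_k)-V(x',z_k):x'\in X\cap B(x_k,K^kh)\}.$$

This is an upper semicontinuous function of $(x_k,z_k)$, with values in $[0,2\|V\|]$. For each $x'$ in the supremum there is $y'\in\Gamma(x',z_k)$ within $K^{k+1}h$ of $x_{k+1}$. Using $y'$ in (1) gives

$$\Delta_k\le CK^kh+\beta\,\mathbb E(\Delta_{k+1}\mid z_0,\dots,z_k).$$

Let $m$ be the least integer with $K^mh>\rho$. If $\tau=k<m$, we may take $y'=x_{k+1}$, and the last term disappears. The event $\{\tau\ge k+1\}$ is determined by $z_0,\dots,z_k$. Hence $a_k=\mathbb E(\Delta_k1_{\{\tau\ge k\}})$ satisfies $a_k\le C(qK)^kh+\beta a_{k+1}$ for $k<m$, and so

$$\Delta_0\le Ch\sum_{k<m}(bK)^k+Cb^m.$$

If $bK>1$, then $K^mh\le K\rho$ gives $\Delta_0\le Cb^m=CK^{-m\gamma}\le Ch^\gamma$. If $bK<1$, the sum is bounded and $b^m\le h/\rho$. ■

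A smooth frontier improves this estimate on one side, in half of all directions.

**Lemma 2** *Let $n\ge2$ and $bK>1$, and let E($q$) and F($s$) hold. Fix $z$ and a ball $B$ as in F($s$), and put $v=V(\cdot,z)$. There is $C_0$ such that each $x\in B$ has a unit vector $p$ with*

$$v(x+h)\ge v(x)-C_0|h|^\alpha\quad\text{whenever }x+h\in B\text{ and }p\cdot h\ge0.\tag{4}$$

**Proof.** Take $y\in G(x,z)$. Let $p$ have the direction of $-\nabla_x\phi(x,y)$, or be arbitrary if this vector vanishes. If $p\cdot h\ge0$, Taylor's formula gives $\phi(x+h,y)\le C|h|^\sigma$. By (2), some $y'\in\Gamma(x+h,z)$ satisfies $|y'-y|\le C|h|^\sigma$. Using $y'$ in (1) and applying Lemma 1, we obtain

$$v(x+h)\ge v(x)-C(|h|+|h|^\sigma+|h|^{\sigma\gamma}).\qquad■$$

The vector $p$ may depend on $x$ in an arbitrary way. The next lemma shows that this does no harm.

**Lemma 3** *Let $v$ be continuous on a closed ball $B$ and satisfy the conclusion of Lemma 2, with $0<\alpha\le1$. Let $B'$ be the concentric ball of half the radius. Then $\int_{B'}\operatorname{osc}(v;x,\delta)\,dx\le C\delta^\alpha$ for small $\delta$. If $\alpha=1$, then $v$ is differentiable almost everywhere in $B$.*

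**Proof.** Choose finitely many unit vectors $e_j$ such that every unit vector makes an angle of at most $\pi/6$ with one of them. The convex cones $P_j=\{h:|h|\le2h\cdot e_j\}$ have half-angle $\pi/3$. So every half-space $\{p\cdot h\ge0\}$ contains one of them.

Let $X_j$ be the set of $x\in B$ such that $v(x+h)\ge v(x)-C_0|h|^\alpha$ for all $h\in P_j$ with $x+h\in\operatorname{int}B$. These sets are compact, and they cover $B$ by (4).

Put $L=2C_0\delta^{\alpha-1}$. Put $\eta=C_0\delta^\alpha$ if $\alpha<1$, and $\eta=0$ if $\alpha=1$. Then

$$C_0|h|^\alpha\le\eta+L\,h\cdot e_j\qquad(h\in P_j).\tag{5}$$

For $x\in\mathbb R^n$ define

$$m_j(x)=\sup\{v(x')+L\,x'\cdot e_j:\ x'\in X_j,\ x-x'\in P_j\},$$

where an empty supremum is read as $\min_{x'\in B}(v(x')+Lx'\cdot e_j)$. The function $m_j$ is upper semicontinuous, $|m_j|\le C(1+L)$, and $m_j(x+h)\ge m_j(x)$ for $h\in P_j$. On $\operatorname{int}B$ we have

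$$v(x)\le\max_j\,\big(m_j(x)-L\,x\cdot e_j\big)\le v(x)+\eta.$$

The first inequality holds because the $X_j$ cover $B$. The second follows from the definition of $X_j$ and (5).

Since $B(2e_j,1)\subset P_j$, the values of $m_j$ on $B(x,\delta)$ lie between $m_j(x-2\delta e_j)$ and $m_j(x+2\delta e_j)$. Therefore, if $B(x,\delta)\subset\operatorname{int}B$,

$$\operatorname{osc}(v;x,\delta)\le\eta+2L\delta+\sum_j\big[m_j(x+2\delta e_j)-m_j(x-2\delta e_j)\big].\tag{6}$$

The integral of the $j$th bracket over any segment parallel to $e_j$ is at most $8\delta\sup|m_j|$. So the integral of (6) over $B'$ is at most $C(\eta+\delta+L\delta)\le C\delta^\alpha$.

If $\alpha=1$, then $\eta=0$, and $L$ and $m_j$ do not depend on $\delta$. Each $m_j$ is monotone on the lines parallel to $e_j$. By Lebesgue's theorem on monotone functions and Fubini's theorem, every bracket in (6) is $O(\delta)$ at almost every $x$. Stepanov's theorem completes the proof. ■

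On the line, derivatives of the frontier beyond the second can also be used.

**Lemma 4** *Let $I$ be a compact interval, $f\in C^s(I)$ with $s>1$, $0<\gamma<1$ and $\alpha=\min\{1,s\gamma\}$. Let $A:I\times f(I)\to\mathbb R$ be nondecreasing in its second variable, with*

$$|A(x,t)-A(x',t')|\le C_0(|x-x'|+|t-t'|^\gamma).$$

*Then $v(x)=A(x,f(x))$ satisfies, for all $m\ge1$ and all $x_0<\dots<x_m$ in $I$,*

$$\sum_{i=1}^m|v(x_i)-v(x_{i-1})|\le Cm^{1-\alpha}.\tag{7}$$

**Proof.** Add to the partition the first and the last critical point of $f$ in each $[x_{i-1},x_i]$ that contains any. This does not decrease the sum. A cell of the new partition with a critical point in its interior now has two critical endpoints.

Let $c_0<\dots<c_M$ be the critical points of $f$ that belong to the new partition, if there are any. Then $M\le3m$. These points cut $[x_0,x_m]$ into blocks. Each block is either a single cell or has no critical point in its interior. In the second case $f$ is monotone on the block, and so is one of the functions $v(x)\pm C_0x$. In both cases a block $[c,c']$ contributes at most

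$$C\big(c'-c+|f(c')-f(c)|^\gamma\big).$$

At most two blocks are not of the form $[c_j,c_{j+1}]$. It thus remains to bound $\sum_j|f(c_{j+1})-f(c_j)|^\gamma$.

Let $k$ be the largest integer below $s$. For $j\le M-k$, put $I_j=[c_j,c_{j+k}]$. By Rolle's theorem, each of $f',\dots,f^{(k)}$ has a zero in $I_j$. Hence $|f^{(k)}|\le C|I_j|^{s-k}$ on $I_j$, and $k$ integrations give $|f(c_{j+1})-f(c_j)|\le C|I_j|^s$. There are fewer than $k$ other indices $j$, and $\sum_j|I_j|\le k|I|$. By Hölder's inequality,

$$\sum_j|f(c_{j+1})-f(c_j)|^\gamma\le C+C\sum_j|I_j|^\alpha\le Cm^{1-\alpha}.\qquad■$$

We can now prove the positive half of the threshold.

**Theorem 5** *Let Assumptions I–IV, F($s$) and E($q$) hold, and let $z\in Z$.*

*i) For each compact $Y\subset\operatorname{int}X$ there is $C$ such that, for small $\delta$,*

$$\int_Y\operatorname{osc}(V(\cdot,z);x,\delta)\,dx\le C\delta^{\min\{1,\sigma\gamma\}}.$$

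*ii) If $(\beta q)^\sigma K\le1$, then on $\operatorname{int}X$ the function $V(\cdot,z)$ is locally of bounded variation and differentiable almost everywhere.*

**Proof.** If $bK\le1$, replace $K$ by the larger number $b^{-\sigma}$, which leaves $\alpha=1$ unchanged. So we may assume $bK>1$. The assertions are local. We work in a ball $B$ as in F($s$), with $v=V(\cdot,z)$.

For $n\ge2$, Lemmas 2 and 3 give i) and the differentiability in ii). If $\alpha=1$, part i) yields $\int_Y|v(x+h)-v(x)|\,dx\le C|h|$ for small $h$. This is the usual criterion for locally bounded variation.

For $n=1$, shrink $B$ so that $g<y_0<f$ on $B$ for some constant $y_0$. Extend $R(\cdot,\cdot,z)$ to a Lipschitz function on the plane. The maximand $\Psi(x,y)$ of (1) is then defined on $B\times[\min g,\max f]$. It is Lipschitz in $x$ and, by Lemma 1, $\gamma$-Hölder in $y$. The functions

$$A_+(x,t)=\max_{y_0\le y\le t}\Psi(x,y),\qquad A_-(x,t)=\max_{-t\le y\le y_0}\Psi(x,y)$$

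satisfy the hypotheses of Lemma 4, and $v(x)=\max\{A_+(x,f(x)),A_-(x,-g(x))\}$. Hence $v$ satisfies (7). For $\alpha=1$ this proves ii).

By (7), the oscillations of $v$ on nonoverlapping subintervals of $B$ of length $2\delta$ add up to at most $C\delta^{\alpha-1}$. Apply this to the intervals centered at the points of $(x+2\delta\mathbb Z)\cap B'$, and integrate over $0\le x\le2\delta$. This proves i). ■

### 3.1 *Sharpness of the threshold*

The next theorem shows that neither the threshold nor the exponent in Theorem 5 can be improved, for any values of the parameters.

**Theorem 6** *Let $n\ge1$, $s>1$, $0<\beta<1$, $0<q\le1$ and $(\beta q)^\sigma K>1$. Let $0<\varepsilon<1$. There is a problem with these parameters that satisfies Assumptions I–VI, F($s$) and E($q$), in which $X$ is compact with nonempty interior, the shocks are i.i.d. with $\mathbb P(z=0)=q$, and the following hold.*

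*i) $V(\cdot,0)$ is not locally of bounded variation, and it is differentiable at no point of a set of measure at least $(1-\varepsilon)|X|$. If $n\ge2$, this set is open.*

*ii) For some compact $Y\subset\operatorname{int}X$ and all small $\delta$,*

$$\int_Y\operatorname{osc}(V(\cdot,0);x,\delta)\,dx\ge c\,\delta^{\sigma\gamma+\varepsilon}.$$

*iii) If $q<1$, every plan from every initial state almost surely enters $O_0$ and stays there.*

*If $n\ge2$ and $s\ge2$, the return and the frontier are of class $C^\infty$.*

The idea is the following. One coordinate $t$ has a repelling level $t=0$, and missing this level by $t$ costs about $t^\gamma$. The frontier touches the level from most initial states. For $n\ge2$, sliding a distance $h$ along the frontier raises $t$ by about $h^\sigma$. This cost deters the planner from exploiting oscillations of size $h^\theta$, with $\theta>\sigma\gamma$, in a second coordinate. Such oscillations therefore survive the maximization.

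**Proof.** *Step 1: constants.* Choose $K_1$ and integers $d\ge2$, $N\ge1$ such that $\lambda=d^{1/N}$ satisfies

$$b^{-\sigma}<\lambda^\sigma<K_1<K.$$

Define $\theta\in(0,1)$ by $b\lambda^\theta=1$, and put $\mu=\theta/\sigma$. Then $bK_1^\mu>1$. The numbers $d^{1/N}$ are dense in $(1,\infty)$, so we may take $\lambda^\sigma$ close enough to $K$ that $\theta<\sigma\gamma+\varepsilon$.

Fix $H\ge4$ with $H<K_1(H-3)$, and put $t_*=1/(2K_1)$. There is a $C^\infty$ function $F:\mathbb R\to[-H,1]$ with $|F'|\le K_1$ and

$$F=-H\text{ on }(-\infty,-H+3],\qquad F(t)=K_1t\text{ on }[0,t_*],$$

$$F\ge0\text{ on }[0,\infty),\qquad F=0\text{ on }[2,\infty).$$

The coordinate $t$ ranges over $I=[-H-1,T]$, where $T\ge4$ is an integer with $(T-2)/(T+H+1)\ge1-\varepsilon/2$.

If $n=1$, we modify $F$ on $[2,T]$. In each unit interval $[i,i+1]\subset[2,T]$ construct a Cantor set. At stage $j\ge1$, remove from the center of each of the $2^{j-1}$ remaining intervals an open gap of length $l_j=\varepsilon2^{-j-1}j^{-2}$. The union $\mathcal C$ of these Cantor sets has measure at least $(1-\varepsilon/2)(T-2)\ge(1-\varepsilon)|I|$. On a gap $J$ with midpoint $t_J$, set

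$$F(t)=c_1|J|^s\,\psi\big((t-t_J)/|J|\big).$$

Here $\psi\ge0$ is smooth, vanishes off $[-\frac14,\frac14]$ and equals $1$ on $[-\frac18,\frac18]$. These bumps have disjoint supports and uniformly bounded $C^s$ norms, and their derivatives of order below $s$ tend to zero with $|J|$. Hence $F\in C^s$. We take $c_1>0$ so small that $F\le1$ and $|F'|\le K_1$ still hold.

*Step 2: the constraint.* Let $Z=[0,\ell]$, with $K_1+(H+1)/\ell\le K$. The shocks are i.i.d., equal to $0$ with probability $q$ and to $\ell$ otherwise. Thus Assumptions IV and VI hold. Put

$$F(t,z)=(1-z/\ell)F(t)-Hz/\ell.$$

We shall define a set $D$ and a map $\Phi$, and let $\Gamma(x,z)=\Phi(x,z,D)$.

For $n=1$, take $X=I$, $D=[-1,1]$ and $\Phi(t,z,\xi)=F(t,z)+1+\xi$. Assumptions I, III and F($s$) are then clear.

For $n\ge2$ and $0\le j<N$, put $L_j=\lambda^jL$ and

$$M_j=(\mathbb R/2\pi L_j\mathbb Z)\times I\times\{\zeta\in\mathbb R^{n-2}:|\zeta|\le2\}.$$

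The indices are read modulo $N$. We identify $M_j$ with its image in $\mathbb C\times\mathbb R^{n-2}$ under

$$(u,t,\zeta)\mapsto\big(\Lambda e^{2\pi ij/N}+(L_j+t)e^{iu/L_j},\ \zeta\big),$$

where first $L$ and then $\Lambda$ are taken large. Let $X$ be the union of these disjoint sets, and let

$$D=\{\xi\in\mathbb R^n:|\xi_1|^\sigma+\xi_2^2+\dots+\xi_n^2\le1\}.$$

For $x=(u,t,\zeta)\in M_j$ define

$$\Phi(x,z,\xi)=\big(\lambda u+\xi_1,\ F(t,z)+1+\xi_2,\ \xi_3,\dots,\xi_n\big)\in\operatorname{int}M_{j+1}.$$

This is well defined because $d_j=\lambda L_j/L_{j+1}$ is an integer, equal to $1$ or $d$.

We check the Lipschitz constant. Two points of the plane with radii $\varrho,\varrho'$ and angular difference $a$ are at squared distance

$$(\varrho-\varrho')^2+4\varrho\varrho'\sin^2(a/2).$$

On $M_j$, the map $\Phi(\cdot,z,\xi)$ ignores $\zeta$, multiplies radial differences by at most $K_1$, and multiplies angular differences by $d_j$. We have $|\sin(d_ja/2)|\le d_j|\sin(a/2)|$, and

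$$d_j\frac{L_{j+1}+T}{L_j-H-1}\to\lambda<K_1\quad\text{as }L\to\infty.$$

So this map is $K_1$-Lipschitz on each $M_j$ for large $L$. The centers of the $M_j$ form a regular polygon, which $j\mapsto j+1$ rotates. For points in different components, the ratio of distances therefore tends uniformly to $1$ as $\Lambda\to\infty$. Finally, $\Phi$ is $(H+1)/\ell$-Lipschitz in $z$. Hence $\Gamma$ is $K$-Lipschitz. As $\partial\Gamma(x,z)=\Phi(x,z,\partial D)$, Assumption III holds.

For $x$ in a small ball $B$ and $y\in\Gamma(B,z)$, the equation $y=\Phi(x,z,\xi)$ has a unique solution $\xi(x,y)$ with $|\xi_1|<2$, and this solution is smooth. Put

$$\phi=|\xi_1|^\sigma+\xi_2^2+\dots+\xi_n^2-1.$$

This function is of class $C^s$, and of class $C^\infty$ if $\sigma=2$. When $\phi>0$ we have $\xi/(1+\phi)\in D$, which gives (2). So F($s$) holds.

*Step 3: the return.* Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Put $\omega=(1-z/\ell)\chi(t)$ and

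$$R(x,y,z)=\omega\,r(x)-(1-\omega)\,|y-\Phi(x,z,0)|^2.$$

For $n=1$ take $r=-t$. For $n\ge2$ take $r=\kappa g_j(u)-t$ on $M_j$, where $g_0(u)=\cos(u/L)$, the other $g_j$ vanish, and $\kappa>0$ will be fixed in Step 5. Assumption II holds.

Let $X^-=\{t\le-H+3\}$. If $x\in X^-$ or $z=\ell$, then $\omega=0$ and $\Gamma(x,z)\subset X^-$. At all these states $V=0$, and the only optimal choice is the center $\Phi(x,z,0)$. The center lies in $\operatorname{int}\Gamma(x',z)$ for all $x'$ within a fixed distance $\rho$ of $x$. Hence $X^-\subset O_0$, and $\tau$ is at most the date of the first shock equal to $\ell$. This proves Assumptions V and E($q$), and also iii).

The set $X^+=\{t\ge0\}$ is invariant under $\Gamma(\cdot,0)$. Since $V(\cdot,\ell)=0$, equation (1) for $U=V(\cdot,0)$ on $X^+$ reads $U(x)=r(x)+b\max_{\Gamma(x,0)}U$. Therefore

$$U(x_0)=\sup\Big\{\sum_{k\ge0}b^kr(x_k):x_{k+1}\in\Gamma(x_k,0)\Big\},\qquad x_0\in X^+.\tag{8}$$

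Along any path in (8) we have $t_{k+1}\ge F(t_k)\ge0$. Treating the cases $t_k\le t_*$ and $t_k>t_*$ separately, we find

$$t_k^\mu\le K_1^{-\mu}t_{k+1}^\mu+t_*^{\mu-1}t_k.$$

Multiply by $b^k$ and sum over $k\ge1$. Since $bK_1^\mu>1$, we obtain

$$\sum_{k\ge1}b^kt_k\ \ge\ c_0\sum_{k\ge1}b^kt_k^\mu,\qquad c_0=t_*^{1-\mu}\Big(1-\frac1{bK_1^\mu}\Big)>0.\tag{9}$$

*Step 4: the case $n=1$.* If $t\ge0$ and $F(t)=0$, the path $t,0,0,\dots$ is feasible, so $U(t)=-t$. For any $t\ge0$, (8) and (9) give $U(t)+t\le-c_0bF(t)^\mu$. As $s\mu=\theta$,

$$\begin{aligned}U(t)+t&=0&&\text{on }\mathcal C\text{ and on the two outer quarters of every gap},\\ U(t)+t&\le-c\,l_j^\theta&&\text{on the central quarter of every gap of stage }j.\end{aligned}\tag{10}$$

Each $t\in\mathcal C$ is within $2^{-j}$ of the midpoint of a gap of stage $j$. Hence

$$\operatorname{osc}(U;t,2^{-j})\ge c\,2^{-j\theta}j^{-2\theta}-2^{-j}.$$

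Since $\theta<1$, the function $U$ is differentiable at no point of $\mathcal C$. As $\mathcal C$ has positive measure, $U$ is not locally of bounded variation. Since also $\theta<\sigma\gamma+\varepsilon$, part ii) holds with $Y=[2,3]$.

*Step 5: the case $n\ge2$.* Put $w_j(u)=\sum_{k\ge0}b^kg_{j+k}(\lambda^ku)$, so that $g_j(u)=w_j(u)-bw_{j+1}(\lambda u)$. Because $b^N=d^{-\theta}$, we have

$$w_0(u)=W(u/L),\qquad w_j(u)=b^{N-j}w_0(\lambda^{N-j}u)\quad(0<j<N),$$

with $W$ as in (3). So every $w_j$ is $\theta$-Hölder and nowhere differentiable. We now drop the index $j$, which is determined by the state.

Consider a path in (8), and let $\xi\in D$ produce its step from $x_{k-1}$ to $x_k$. Then $u_k=\lambda u_{k-1}+\xi_1$, and

$$|\xi_1|^\sigma\le1-\xi_2^2\le2(1+\xi_2)\le2t_k.$$

By telescoping and the Hölder bound, there is a constant $C_1$, independent of $\kappa$, with

$$\sum_{k\ge0}b^kg(u_k)=w(u_0)+\sum_{k\ge1}b^k\big[w(u_k)-w(\lambda u_{k-1})\big]\le w(u_0)+C_1\sum_{k\ge1}b^kt_k^\mu.$$

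Take $\kappa=c_0/C_1$. By (9), every path has value at most $\kappa w(u_0)-t_0$. If $t_0\ge2$, the constant choice $\xi=(0,-1,0,\dots,0)$ gives $u_k=\lambda^ku_0$ and $t_k=0$ for $k\ge1$, and attains this bound. Thus

$$V(x,0)=\kappa\,w_j(u)-t\qquad\text{on }M_j\cap\{t\ge2\}.\tag{11}$$

The interior of $\{t\ge2\}$ fills at least the fraction $(T-2)/(T+H+1)$ of $X$, and $U$ is nowhere differentiable on it. If $U$ were locally of bounded variation, the continuous function $W$ would be too, and it would be differentiable almost everywhere. This proves i).

Let $Y=M_0\cap\{2\le t\le3,\ |\zeta|\le1\}$. Let $\mathcal R_k$ be the rotation of $Y$ by the angle $\pi d^{-k}$. It moves points by at most $Cd^{-k}$. By orthogonality,

$$\int_0^{2\pi}\big[W(a)-W(a+\pi d^{-k})\big]\cos(d^ka)\,da=2\pi d^{-k\theta}.$$

Together with (11), this gives

$$\int_Y|U\circ\mathcal R_k-U|\,dx\ge c\,d^{-k\theta}.\tag{12}$$

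Taking the least $k$ with $Cd^{-k}\le\delta$ proves ii). ■

**Remark 7** *A corner removes the gain.* For $n\ge2$, apart from the verification of F($s$), the proof uses only $1\le\sigma\le2$. With $\sigma=1$, the set $D$ is given by the two smooth inequalities $\pm\xi_1+\xi_2^2+\dots+\xi_n^2\le1$. Their gradients are independent where both bind. So with two such inequalities, conclusions i) and iii) can occur whenever $bK>1$. For $bK<1$, Lemma 1 shows that $V(\cdot,z)$ is Lipschitz.

**Remark 8** If $X$ is the closure of its interior, one cannot take $\varepsilon=0$ in i). Indeed, under Assumptions I–VI the set $O_0$ is nonempty and open in $X$, and $V(\cdot,z)$ is locally Lipschitz on it [11, Lemma 7 and Theorem 8].

## 4 Numerical analysis

The algorithm of [11] returns a step function. We ask how well any step function on a uniform grid can represent $V$. Divide $\mathbb R^n$ into half-open cubes of side $\delta$, and let $\mathcal S_\delta$ be the set of functions that are constant on each cube. For compact $Y\subset\operatorname{int}X$ put

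$$e_\delta(Y,z)=\inf_{S\in\mathcal S_\delta}\int_Y|V(x,z)-S(x)|\,dx.$$

**Theorem 9** *i) Under the hypotheses of Theorem 5, $e_\delta(Y,z)\le C\delta^{\min\{1,\sigma\gamma\}}$ for small $\delta$.*

*ii) For the problem and the set $Y$ constructed in Theorem 6, $e_\delta(Y,0)\ge c\,\delta^{\sigma\gamma+\varepsilon}$ for small $\delta$.*

*Hence $e_\delta=O(\delta)$ holds throughout the class of Theorem 5 if and only if $(\beta q)^\sigma K\le1$.*

**Proof.** i) On each cube that meets $Y$, let $S$ be the value of $V(\cdot,z)$ at one point of the cube. The error at $x$ is at most $\operatorname{osc}(V(\cdot,z);x,\sqrt n\,\delta)$, and Theorem 5 applies.

ii) Let $S\in\mathcal S_\delta$. For $n=1$, take the least $j$ with $2^{j-1}\ge4/\delta$. At least half of the gaps of stage $j$ in $[2,3]$ contain no grid point. For small $\delta$, (10) gives $\int_J|U-S|\ge c\,l_j^{1+\theta}$ on each such gap $J$. Therefore

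$$\int_Y|U-S|\ge c\,2^{-j\theta}j^{-2-2\theta}\ge c\,\delta^{\sigma\gamma+\varepsilon}.$$

For $n\ge2$, consider the points $x\in Y$ such that $x$ and $\mathcal R_kx$ lie in different cubes. They are within $Cd^{-k}$ of a grid hyperplane, so they form a set of measure at most $Cd^{-k}/\delta$. On this set we use the Hölder bound $|U\circ\mathcal R_k-U|\le Cd^{-k\theta}$. At the other points of $Y$,

$$|U\circ\mathcal R_k-U|\le|U-S|+|U-S|\circ\mathcal R_k.$$

The rotation preserves measure, so (12) yields

$$2\int_Y|U-S|\ge d^{-k\theta}\big(c-Cd^{-k}/\delta\big).$$

Take the least $k$ for which the last factor is at least $c/2$. Then $d^{-k}$ is comparable to $\delta$, and ii) follows from $\theta<\sigma\gamma+\varepsilon$.

If $\sigma\gamma<1$, choosing $\varepsilon<1-\sigma\gamma$ gives the final assertion. ■

The lower bound applies to every method whose output belongs to $\mathcal S_\delta$, however its values are computed. The upper bound concerns best approximation. We do not claim that discretized value iteration attains it.

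## 5 Examples

### 5.1 *A deterministic example*

**Example 10** ***Two stocks, analytic data and elliptical feasible sets.***

We show that analyticity does not raise the exponent $\sigma=2$. Let $\beta^2K>1$ and $1/\beta<\lambda<\sqrt K$. Take any $\nu\in(0,\frac14)$ small enough that $K_1:=(1-\nu)^2K>\lambda^2$. On the unbounded strip $X=\mathbb R\times[0,1]$, put

$$p(t)=t(1-t),\qquad F(t)=\frac{Kp(t)}{1+Kp(t)},\qquad R=\kappa\cos u-p(t)-\nu t,$$

$$\Gamma(u,t)=\big\{\big(\lambda u+a,\ \eta+(1-\eta)F(t)\big):a^2\le\eta(1-\eta)\big\}.$$

The feasible sets are nondegenerate ellipses that depend analytically on the state. Since $|F'|\le K$ and $\lambda<K$, the correspondence is $K$-Lipschitz. Assumptions I–IV hold, and F($s$) holds for every $s$. We claim that, for small $\kappa>0$,

$$V(u,t)=\kappa\sum_{k\ge0}\beta^k\cos(\lambda^ku)-t(1-t)-\nu(t+\beta)\qquad\text{whenever }t(1-t)\ge\nu.\tag{13}$$

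By Hardy's theorem, $V$ is then nowhere differentiable outside two boundary strips, which are as thin as we please.

To prove (13), denote its series by $w(u)$. This function is $2\mu$-Hölder, where $\beta\lambda^{2\mu}=1$. Note that $\beta K_1^\mu>1$. Put

$$m(t)=\beta\nu\min\{1,(p(t)/\nu)^\mu\},\qquad \overline V(u,t)=\kappa w(u)-p(t)-\nu t-m(t).$$

For $(u',t')\in\Gamma(u,t)$, the inequality $R+\beta\overline V(u',t')\le\overline V(u,t)$ is equivalent to

$$\beta\kappa\,[w(u')-w(\lambda u)]\le\beta\,[p(t')+\nu t'+m(t')]-m(t).\tag{14}$$

We have $t'\ge\eta$ and $1-t'\ge(1-\eta)/(1+K)$, so $a^2\le(1+K)p(t')$. The left side of (14) is therefore at most $C\kappa\,m(t')$. The right side is at least $(\beta-K_1^{-\mu})m(t')$, as two cases show.

- If $t'\ge\nu$, then $p(t')+\nu t'-\nu=(1-t')(t'-\nu)\ge0$, while $m(t)\le\beta\nu$.
- If $t'<\nu$, then $F(t)\le t'<\nu$. Since $F=Kp\,(1-F)$, we get $\nu>p(t')\ge(1-\nu)F(t)\ge K_1p(t)$. Hence $m(t)\le K_1^{-\mu}m(t')$.

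So (14) holds for small $\kappa$, and iterating it gives $V\le\overline V$. If $p(t)\ge\nu$, the path with $a=0$ throughout and second coordinates $t,1,0,0,\dots$ has value $\overline V(u,t)$. This proves (13).

### 5.2 *A stochastic example*

**Example 11** ***One renewable resource with multiplicative shocks.***

Take the technology $\Gamma(x,z)=[0,zf(x)]$ of [11, Example 11], with $X=[0,1]$ and i.i.d. shocks in $[\frac12,1]$. Let $f:X\to X$ be any Lipschitz function that is positive and $C^\infty$ on $(0,1)$. It need not be concave or monotone, and it may have infinitely many turning points.

Assumption F($s$) holds for every $s$, so we may choose $s$ with $\beta^sK\le1$ and apply Theorem 5 with $q=1$. For every Lipschitz return, every discount factor and every shock, the marginal value of the resource exists at almost every stock level. No information about the optimal policy is needed. Example 10 shows that there is no such conclusion for general smooth technologies with two stocks.

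## 6 Concluding remarks

When eventual interiority fails, or holds only almost surely, the existence of marginal values depends on the shape of the feasible sets as well as on their Lipschitz constant. A smooth frontier moves the threshold from $\beta qK=1$ to $(\beta q)^\sigma K=1$, and no further.

These are worst-case results, and they concern the endogenous state at a fixed shock. The counterexamples use frontiers that touch one repelling level from a large set of states, and we make no claim that they persist under perturbation. In Theorem 6 the shocks have atoms, and for $n\ge2$ the state space may be disconnected. We have not determined the threshold for joint differentiability in $(x,z)$ under persistent shocks, nor for technologies whose graph is convex.
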